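# The Exact Efficiency of Transfer Learning with Separately Fitted Ridge Regressions

Claude

*Autonomous unpublished manuscript*

## Abstract

Polygenic risk scores from related studies are usually fitted separately and then combined, because individual-level data cannot be pooled. This paper determines the worst-case cost of that practice in the random coefficient model. After $m$ rounds of exchanging ridge fits, an explicit weighted sum retains at least the fraction $1-T_m(1/\kappa)^{-2}$ of the variance explained by the joint multi-trait predictor. Here $T_m$ is the Chebyshev polynomial, and $\kappa$ depends only on the genetic correlation matrix. The guarantee holds in finite samples, for all genotype matrices and for every individual scored.

The constant is exact. When $p/n_k\to\gamma_k$ and every source is genetically correlated with the target, no procedure exchanging $o(p^2)$ bits in $m$ rounds can guarantee more, whatever its form. The case $m=1$ shows that the Trans-Ridge estimator of Zhang and Li is minimax, and gives its minimax penalties and weights. We also find the exact constant when the target study may refit on its own data.

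## 1 Introduction

A polygenic risk score can often be improved with studies of related traits or of other populations. If the records can be pooled, the standard tool is the multi-trait best linear unbiased predictor (BLUP) of Henderson and Quaas (1976). Usually they cannot. Each study then fits its own score, and the scores are combined linearly (Márquez-Luna et al., 2017; Maier et al., 2018). We ask how much of the joint accuracy this can guarantee, and whether any other use of limited communication can guarantee more.

Consider $K\ge2$ studies on the same $p$ variants,
$$Y_k=X_k\beta_k+\epsilon_k,\qquad X_k\in\mathbb R^{n_k\times p},\qquad k=1,\dots,K.$$
Study $K$ is the target and the others are sources. The goal is to predict $x_0^T\beta_K$ for a new genotype $x_0$.

**Assumption 1 (Correlated Random Coefficients).** Given all genotypes, the coefficients and errors have mean zero, and
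$$\operatorname{Cov}(\beta_k,\beta_l)=\rho_{kl}s_ks_lI_p/p,\qquad \operatorname{Cov}(\epsilon_k)=\sigma_k^2I_{n_k},\qquad s_k=\alpha_k\sigma_k>0.$$
The errors are uncorrelated across studies and with the coefficients. The genetic correlation matrix $\rho$ is positive definite and is not the identity. The parameters $\rho,\alpha_k,\sigma_k$ are known.

Zhang and Li (2023) proposed for this model the Trans-Ridge estimator $\sum_kW_k\hat\beta_k$, a weighted sum of single-study ridge estimators. They computed its limiting weights and risks when all studies share one linkage disequilibrium (LD) matrix. They left the choice of penalties open and did not compare the estimator with the joint BLUP.

For identical coefficients and uncorrelated predictors, Dobriban and Sheng (2020) found the optimal penalties and the efficiency relative to pooling. Guan et al. (2019) compared merging with ensembling. Gu et al. (2022), Wang and Lin (2026) and Kovačević et al. (2026) analysed other ways of combining heterogeneous sources. None of these works determines the best efficiency over all possible messages.

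Lower bounds for arbitrary messages, such as those of Braverman et al. (2016), typically hold up to constant or logarithmic factors. For distributed quadratic optimization, Arjevani and Shamir (2015) proved such a bound for one round. Their bounds for several rounds assume that the iterates lie in certain linear spans. Without that assumption, the exact constants sought here require a different argument.

This paper has three main results.

1. Weighted sums of iterated ridge fits are as good, in the worst case, as arbitrary procedures with the same number of rounds and $o(p^2)$ bits (Theorem 2).
2. The best efficiency that can be guaranteed in $m$ rounds is exactly $1-T_m(1/\kappa)^{-2}$, for all heritabilities and aspect ratios (Theorems 1 and 3).
3. Shrinking the target fit towards a suitable sum of source fits never causes negative transfer. It also guarantees the largest possible share of the gain from transfer (Theorem 4).

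Several ingredients are classical. These include optimal diagonal scaling (Forsythe and Straus, 1955), Chebyshev iteration (Golub and Varga, 1961), and its sharpness for linear systems (Greenbaum, 1979; Nemirovsky, 1992). Theorem 2 is analogous to the reduction of matrix-vector algorithms to Krylov methods by Chewi et al. (2023). Its proof is a form of pointer chasing (Nisan and Wigderson, 1993), and it uses Fisher information, as Barnes et al. (2020) do. The main new difficulty is that the extremal examples give the studies strongly dependent inputs, which Lemma S1 handles.

## 2 Prediction via transfer learning

### 2.1 Minimax Weights and Tuning Parameters

**Definition 1 (Risk).** A *configuration* is any collection $(X_1,\dots,X_K,x_0)$ with $x_0\ne0$. The risk of an estimator on a configuration is
$$r(\hat\beta)=E\{(x_0^T\hat\beta-x_0^T\beta_K)^2\mid X_1,\dots,X_K,x_0\}.$$

Let $\hat\beta^J$ be the joint BLUP, that is, the best linear predictor of $\beta_K$ from $Y_1,\dots,Y_K$. The variance explained by $\hat\beta$ is $r(0)-r(\hat\beta)$.

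With $\hat\Sigma_k=X_k^TX_k/n_k$, put
$$\lambda_k=\frac{p}{n_k\alpha_k^2},\qquad \hat\beta_k=(\hat\Sigma_k+\lambda_kI)^{-1}X_k^TY_k/n_k,\qquad H_k=(\hat\Sigma_k+\lambda_kI)^{-1}\hat\Sigma_k. \tag{1}$$
Study $k$ obtains $H_kb$ by running its ridge regression on the score $X_kb$. For a word $w=(k_1,\dots,k_t)$ in which neighbouring letters differ, define the *iterated ridge fit*
$$\hat\beta_w=H_{k_1}\cdots H_{k_{t-1}}\hat\beta_{k_t}.$$
Any sum $\hat\beta_W=\sum_{|w|\le m}W_w\hat\beta_w$ can be computed in $m$ rounds. For $m=1$ this is Trans-Ridge.

The weights come from the convex problem
$$\kappa=\min_{D=\operatorname{diag}(\tau_1,\dots,\tau_K)}\|I_K-\rho^{1/2}D\rho^{1/2}\|\in(0,1). \tag{2}$$
Equivalently, $\kappa=(\chi-1)/(\chi+1)$, where $\chi$ is the smallest condition number of a diagonal rescaling of $\rho$. Fix a minimizer $D$. It is positive definite because $\kappa<1$.

Define a polynomial $q_m$ of degree $m-1$, and an operator $\mathcal A$ on $K$-tuples of $p$-vectors, by
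$$1-xq_m(x)=\frac{T_m\{(1-x)/\kappa\}}{T_m(1/\kappa)},\qquad (\mathcal Ab)_k=\tau_k\Big(b_k+H_k\sum_{l\ne k}\rho_{kl}b_l\Big).$$
The proposed estimator is
$$\hat\beta^{(m)}=s_K\sum_k\rho_{kK}\,[q_m(\mathcal A)b]_k,\qquad b_k=\tau_k\hat\beta_k/s_k .$$
It has the form $\hat\beta_W$, with weights that do not depend on the genotypes. Each study sends one $p$-vector per round. In particular,
$$\hat\beta^{(1)}=\sum_k\tau_k\rho_{kK}\frac{s_K}{s_k}\hat\beta_k. \tag{3}$$

**Theorem 1 (Finite Sample Efficiency).** Under Assumption 1, on every configuration,
$$r(0)-r(\hat\beta^{(m)})\ge\eta_m\{r(0)-r(\hat\beta^J)\},\qquad \eta_m=1-\frac1{T_m(1/\kappa)^2}.$$
In particular, $\eta_1=1-\kappa^2=4\chi/(1+\chi)^2$.

The genotypes are arbitrary, so relatives, rare variants and different ancestries are all allowed. Averaging over $x_0$ gives the same bound for the population prediction risk. Summing over a basis gives it for the estimation risk.

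### 2.2 Communication background

**Definition 2 (Procedures).** In each round of an *$m$-round procedure*, all studies simultaneously broadcast bit strings of prescribed lengths. A string may be any function of the study's own data, its own LD matrix, earlier broadcasts and shared randomness.

The prediction may be any function of the broadcasts, the shared randomness, $x_0$, and the LD matrix of the population to be scored. A *target-held* procedure may also use the target's data and LD matrix in this last step. A sequence of procedures is *subquadratic* if the total number of bits is $o(p^2)$.

For example, each study may release $o(p/\log p)$ rounded vectors of fitted coefficients or summary statistics. The lower bounds need only the following special case of Assumption 1.

**Assumption 2 (Gaussian Sampling).** The coefficients and errors are jointly Gaussian and independent of the genotypes. The genotypes are independent, with rows of $X_k$ distributed as $N(0,\Sigma_k)$ and $x_0\sim N(0,\Sigma_0)$. As $p\to\infty$, $p/n_k\to\gamma_k\in(0,\infty)$, while $K,m,\rho,\alpha_k,\sigma_k$ stay fixed.

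Write $R(\cdot)$ for the mean squared error under Assumption 2. A sequence of procedures $\hat g$ *has efficiency $\eta$* if
$$R(0)-R(\hat g)\ge\eta\{R(0)-R(\hat\beta^J)\}-o(1) \tag{4}$$
uniformly over $\max_{0\le k\le K}\|\Sigma_k\|\le\Lambda$, for every fixed $\Lambda$.

Since $\|H_k\|\le1$ and $E\|\hat\beta_k\|^4=O(1)$, clipping and rounding each message to $O(\log p)$ bits per coordinate changes $R(\hat\beta_W)$ by $o(1)$. Thus $\hat\beta^{(m)}$ has efficiency $\eta_m$ using $O(p\log p)$ bits.

### 2.3 Optimality when $p,n\to\infty$

**Theorem 2 (Reduction to Iterated Ridge Fits).** Fix a configuration, of any dimensions, and $\varepsilon>0$. There is a constant $\Lambda$ with the following property under Assumption 2. For every subquadratic sequence of $m$-round procedures $\hat g$ and all large $p$, there are LD matrices of norm at most $\Lambda$ such that
$$\frac{R(\hat\beta^J)}{R(0)}\le\frac{r(\hat\beta^J)}{r(0)}+\varepsilon,\qquad \frac{R(\hat g)}{R(0)}\ge\min_W\frac{r(\hat\beta_W)}{r(0)}-\varepsilon .$$
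The minimum is over all weights on words of length at most $m$.

Thus any loss that optimally weighted ridge fits suffer on one example is unavoidable in the worst case. This settles the minimax problem for a whole family of criteria. The choice $\mu=1$ below is the regret against pooling.

**Corollary 1 (Minimax Regret).** For $\mu\ge0$, let
$$v_m(\mu)=\inf_W\ \sup_{\text{configurations}}\frac{r(\hat\beta_W)-\mu\,r(\hat\beta^J)}{r(0)}.$$
For every $\varepsilon>0$, every subquadratic sequence of $m$-round procedures and all large $p$, some LD matrices of bounded norm give
$$\{R(\hat g)-\mu R(\hat\beta^J)\}/R(0)\ge v_m(\mu)-\varepsilon.$$

**Theorem 3 (Exact Minimax Efficiency).** Suppose Assumption 2 holds and $\rho_{kK}\ne0$ for all $k$. The largest efficiency of a subquadratic sequence of $m$-round procedures is $\eta_m$. In particular, Trans-Ridge with the penalties (1) and weights (3) is minimax among all subquadratic one-round procedures.

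The idea of the lower bound is as follows. A configuration defines a graph on directions in the studies' data, and words of length $m$ reach the directions within distance $m$ of $x_0$. We replace each direction by a large Gaussian block and hide its basis with a random rotation. Information about a hidden vector then advances at most one edge per round.

For Theorem 3, the dual solution of (2) supplies an example with Chebyshev spectrum. The dual matrices have equal diagonals, so no single study can distinguish the two ends of that spectrum.

## 3 Dependence of $\eta_m$ on the genetic correlations

**Corollary 2 (Equal Correlations).** For one source, $\kappa=|\rho_{12}|$, $\tau_1=\tau_2=1$ and $\eta_1=1-\rho_{12}^2$. If all correlations equal $\rho_0\in(0,1)$, then
$$\tau_k=\frac2{2+(K-2)\rho_0},\qquad \chi=\frac{1+(K-1)\rho_0}{1-\rho_0},\qquad \eta_m=\tanh^2\{2m\operatorname{artanh}(\chi^{-1/2})\}.$$

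For fixed $\rho_0$, $\eta_1$ is of order $1/K$. A number of rounds of order $\sqrt K$ is necessary and sufficient to guarantee a fixed share of the joint accuracy.

| $K$ | $\rho_0$ | $\eta_1$ | $\eta_2$ | $\eta_3$ |
|---|---|---|---|---|
| 2 | 0.5 | 0.750 | 0.980 | 0.999 |
| 2 | 0.9 | 0.190 | 0.537 | 0.784 |
| 3 | 0.5 | 0.640 | 0.952 | 0.995 |
| 6 | 0.5 | 0.438 | 0.847 | 0.967 |
| 50 | 0.5 | 0.075 | 0.261 | 0.474 |

## 4 Weights Based on Refitting in the Target Study

An analyst who holds the target data already has $\hat\beta_K$. The relevant benchmark is then the gain from transfer, $r(\hat\beta_K)-r(\hat\beta^J)$. Define *transfer efficiency* by replacing $R(0)$ with $R(\hat\beta_K)$ in (4).

Let $\rho_S=(\rho_{kl})_{k,l<K}$ and $\rho_{S|K}=(\rho_{kl}-\rho_{kK}\rho_{lK})_{k,l<K}$. Solve the semidefinite program
$$\eta^R=\max\{\eta:\ 2D-D\rho_SD\succeq\eta\,\rho_{S|K}^{-1}\text{ for some diagonal }D\}, \tag{5}$$
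and let $\operatorname{diag}(\tau_k^R)$ attain it. The refitted estimator is
$$\hat\beta^R=\hat\beta_K+(I-H_K)\bar\beta,\qquad \bar\beta=\sum_{k<K}\tau^R_k\rho_{kK}\frac{s_K}{s_k}\hat\beta_k .$$
This is the target's ridge regression with its penalty centred at $\bar\beta$. Estimators of this form are known; see Gu et al. (2022).

**Theorem 4 (Exact Transfer Efficiency).**

1. Under Assumption 1, on every configuration,
$$\frac{r(\hat\beta_K)-r(\hat\beta^R)}{r(\hat\beta_K)}\ge\eta^R\,\frac{r(\hat\beta_K)-r(\hat\beta^J)}{r(\hat\beta^J)}. \tag{6}$$
Consequently $\hat\beta^R$ has transfer efficiency $\eta^R$, and
$$r(\hat\beta^R)\le\min\Big\{r(\hat\beta_K),\ \frac{(1+\eta^R)^2}{4\eta^R}\,r(\hat\beta^J)\Big\}. \tag{7}$$

2. Suppose Assumption 2 holds and all $\rho_{kK}\ne0$. No subquadratic sequence of one-round target-held procedures has transfer efficiency above $\eta^R$.

3. For $K=2$, $\eta^R=1-\rho_{12}^2$, and no such sequence can improve the factor in (7).

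For one source with correlation $0.5$, the risk of $\hat\beta^R$ is therefore within $2.1\%$ of the pooled risk for every individual. Under equal positive correlations, $\eta^R=\eta_1$.

## 5 Analysis under $\Sigma=I_p$

Without LD, the penalties (1) are optimal for each individual problem as well. This extends the decoupling found by Dobriban and Sheng (2020) to correlated coefficients and finite samples.

**Theorem 5 (Optimal Tuning under Identity Covariance).** Let all genotype entries be independent $N(0,1)$, and put $\omega_k=E\operatorname{Tr}(I-H_k)/p$. Among Trans-Ridge estimators with nonrandom weights and nonrandom positive penalties, the average risk is minimized at the penalties (1). The minimum is
$$s_K^2\big[\{\rho^{-1}+\operatorname{diag}(\omega_k^{-1}-1)\}^{-1}\big]_{KK}.$$
If $K=2$ and $n_2<p$, this estimator captures at most the share
$$\frac{\omega_2^2}{(1-\rho_{12}^2)(1-n_2/p)}$$
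of the gain from transfer.

As $\alpha_2\to\infty$, we have $\omega_2\to1-n_2/p$. The share can thus be arbitrarily small even without LD, whereas refitting keeps it at least $1-\rho_{12}^2$.

## 6 Discussion

The genetic correlation matrix alone determines what separate fitting can guarantee. Within a subquadratic budget, richer summaries and nonlinear combinations do not raise the guarantee. Further rounds do, at an exactly known rate.

These are worst-case statements. The lower bounds use LD matrices that differ among the studies and the scored population, and that are not public. A common LD matrix or shared reference panels may permit better guarantees. For a given population, the risk-minimizing weights are at least as good as the fixed weights here, so they inherit the averaged bounds. We have not treated overlapping samples or the estimation of $\rho$.

## Supplementary material

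### S1 Normalization and proof of Theorem 1

Replace $\beta_k,X_k,Y_k$ by $\sqrt p\,\beta_k/s_k$, $\alpha_kX_k/\sqrt p$ and $Y_k/\sigma_k$. This multiplies all risks by one constant. Now $\operatorname{Cov}(\beta_k,\beta_l)=\rho_{kl}I$ and $\operatorname{Cov}(\epsilon_k)=I$. Put
$$A_k=(X_kX_k^T+I)^{-1/2},\qquad u_k=A_kY_k,\qquad Q_k=X_k^TA_k .$$
Then $\hat\beta_k=Q_ku_k$ and $H_k=Q_kQ_k^T$.

Define $J_k:\mathbb R^{n_k}\to\mathbb R^p\oplus\mathbb R^{n_1}\oplus\dots\oplus\mathbb R^{n_K}$ to have component $Q_k$ in $\mathbb R^p$, component $A_k$ in $\mathbb R^{n_k}$, and zero elsewhere. Then $J_k^TJ_k=I$, and $J_k^TJ_l=Q_k^TQ_l$ for $k\ne l$. With the isometry $J=\operatorname{diag}(J_k)$,
$$V:=\operatorname{Cov}(u)=J^T(\rho\otimes I)J. \tag{8}$$

Let $\mathbf D=\operatorname{diag}(\tau_kI_{n_k})$. By (2) and (8), the matrix $\mathbf D^{1/2}V\mathbf D^{1/2}$ has spectrum in $[1-\kappa,1+\kappa]$. Hence so does $V^{1/2}\mathbf DV^{1/2}$.

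Put $c_k=\rho_{kK}Q_k^Tx_0$ and $Q=\operatorname{diag}(Q_k)$. Since $Q\mathbf DV=\mathcal AQ$,
$$x_0^T\hat\beta^{(m)}=c^Tq_m(\mathbf DV)\mathbf Du,\qquad x_0^T\hat\beta^J=c^TV^{-1}u .$$
Let $P_m(x)=1-xq_m(x)$. The BLUP residual is uncorrelated with $u$, so
$$r(\hat\beta^{(m)})-r(\hat\beta^J)=\|P_m(V^{1/2}\mathbf DV^{1/2})V^{-1/2}c\|^2\le T_m(1/\kappa)^{-2}\,c^TV^{-1}c .$$
Finally, $c^TV^{-1}c=r(0)-r(\hat\beta^J)$. ∎

### S2 Patterns

A *pattern* consists of the following objects.

- A finite index set $\mathcal I\ni0$.
- Owners $k(a)\in\{1,\dots,K\}$ for $a\ne0$, with every study owning at least one such index. The owner $k(0)$ is either an extra player $0$ or study $K$.
- Integer levels, with $\ell(0)=0$ and $\ell(a)\ge1$ otherwise.
- A positive definite correlation matrix $C$ on $\mathcal I$. For $a\ne b$ we require $C_{ab}=0$ whenever $k(a)=k(b)$ or $|\ell(a)-\ell(b)|\ge2$.

Let $(g_{aj})_{a\in\mathcal I,\,1\le j\le K}$ be centred Gaussian with covariance $C\otimes\rho$. Define
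$$\mathsf e_m=\operatorname{Var}\{g_{0K}\mid g_{a,k(a)}:1\le\ell(a)\le m\},\qquad \mathsf e_\infty=\operatorname{Var}\{g_{0K}\mid g_{a,k(a)}:a\ne0\}.$$

**Proposition S1.** Fix a pattern and $\varepsilon>0$. There is a constant $\Lambda$ such that, for every subquadratic sequence of $m$-round procedures and all large $p$, some LD matrices of norm at most $\Lambda$ satisfy
$$|R(0)-1|\le\varepsilon,\qquad R(\hat\beta^J)\le\mathsf e_\infty+\varepsilon,\qquad R(\hat g)\ge\mathsf e_m-\varepsilon,$$
in units of $s_K^2$. If $k(0)=K$, the procedures may be target-held, and also $|R(\hat\beta_K)-1|\le\varepsilon$.

Write $\mathrm{KL}$ for relative entropy and $\mathrm{MI}$ for mutual information. We use four standard facts.

- **(F1)** The entropy inequality $E_\mu f\le \mathrm{KL}(\mu\|\nu)+\log E_\nu e^f$.
- **(F2)** (Talagrand, 1996.) Let $\mu$ have finite relative entropy with respect to the standard Gaussian law $\gamma$. There is a map $S$ carrying $\mu$ to $\gamma$ with $E_\mu\|x-S(x)\|^2\le2\,\mathrm{KL}(\mu\|\gamma)$. It is built from successive conditional distribution functions, so it depends measurably on $\mu$.
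- **(F3)** (Bakry and Émery, 1985.) A density $f$ with respect to the uniform law on the unit sphere of $\mathbb R^d$, $d\ge3$, satisfies $\int f\log f\le\{2(d-2)\}^{-1}\int f\|\nabla\log f\|^2$.
- **(F4)** (Vershynin, 2018.) For $n\le p$, the singular values of a standard Gaussian $n\times p$ matrix lie within $\sqrt n+t$ of $\sqrt p$ with probability at least $1-2e^{-ct^2}$, for an absolute $c>0$.

### S3 Information advances one level per round

Let $G_a$, $a\in\mathcal I$, be $d\times p'$ matrices such that the vectors $((G_a)_{ij})_{a\in\mathcal I}$ are independent $N(0,C)$. Let $O_a$ be Haar orthogonal $d\times d$ matrices, independent of each other and of $G$. Put $F_a=O_aG_a$, and let $v_a$ be the first column of $O_a$. A subscript $(k)$ collects the blocks owned by player $k$.

**Lemma S1 (Locality).** Let $d\to\infty$, $p'=O(d)$ and $B=o(d^2)$. Player $k\in\{0,\dots,K\}$ sees $F_{(k)}$ and $v_{\rm far}=(v_a)_{\ell(a)>m}$. The players run a deterministic $m$-round exchange of at most $B$ bits, with transcript $\Pi_t$ after $t$ rounds. Then, uniformly over exchanges,
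$$E\big\|E[v_0\mid\Pi_m,F_{(k(0))},v_{\rm far}]\big\|^2\to0 .$$

*Proof.* Given $O=(O_a)$, the stacked matrix $F$ has independent centred Gaussian columns with covariance $\mathcal K=(C_{ab}O_aO_b^T)$. Its eigenvalues are those of $C$. Fix $0<\delta<\lambda_{\min}(C)/m$. We may write
$$F=F^\circ+\sqrt\delta\,(N^1+\dots+N^m),$$
where the $N^s$ are independent standard Gaussian arrays, independent of $(O,F^\circ)$.

Define the enlarged views
$$\mathcal V_{t,k}=(\Pi_t,\,v_{\rm far},\,F_{(k)},\,N^{t+1}_{(k)},\dots,N^m_{(k)}).$$
We prove by induction on $t\le m$ that
$$\mathrm{MI}(v_a;\mathcal V_{t,k})=o(d)\quad\text{for all }k\text{ and all }a\text{ with }\ell(a)\le m-t. \tag{9}$$
For $t=0$ the information is zero. Indeed, one player's blocks are uncorrelated, so their joint law with that player's noises does not depend on $O$.

Assume (9) for $t-1$. Put $N=N^t$ and
$$\mathcal W=(O,\ F-\sqrt\delta N,\ N^{t+1},\dots,N^m,\ \Pi_t).$$

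*Step 1: coupling with fresh noise.* Given $v_{\rm far}$, the inputs producing a specified transcript form a product $\prod_k\{F_{(k)}\in E_k\}$. The set $E_k$ depends only on $v_{\rm far}$, $\Pi_{t-1}$ and player $k$'s message in round $t$.

Given $\mathcal W$, the $N_{(k)}$ are therefore independent. The law $\mu_k$ of $N_{(k)}$ is a standard Gaussian conditioned on a set determined by $\mathcal V_{t-1,k}$. Moreover, $\sum_kE\,\mathrm{KL}(\mu_k\|\gamma)$ equals a conditional entropy of $\Pi_t$, so it is at most $B$.

Apply (F2) to each $\mu_k$ to obtain $N'_{(k)}$, and put $\Delta=N-N'$. Then:

- given $\mathcal W$, the pairs $(N_{(k)},N'_{(k)})$ are independent and each $N'_{(k)}$ is standard Gaussian;
- $\Delta_{(k)}$ is a function of $\mathcal V_{t-1,k}$;
- $E\|\Delta\|_F^2\le2B$.

Both $N$ and $N'$ are marginally standard Gaussian. By (F4), the operator norms of $N$, $N'$ and $\Delta$ are $O(\sqrt d)$ in $L^8$.

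*Step 2: the coupling error is small in unknown directions.* Let $\ell(b)\le m-t+1$. By induction, $\mathrm{MI}(v_b;\Delta_b)=o(d)$.

Fix $\theta>0$. Let $P$ project onto the left singular vectors of $\Delta_b$ with singular values above $\theta\sqrt d$. Then $E\operatorname{rank}P\le2B/(\theta^2d)=o(d)$.

For a uniform unit vector $v$ and a fixed $P$, we have $E\exp(d\|Pv\|^2/4)\le2^{\operatorname{rank}(P)/2}$. This follows by applying Jensen's inequality to the squared radius of a Gaussian vector. Applying (F1) given $\Delta_b$ now yields $E\|Pv_b\|^2\to0$.

We also have $\|Pv_b\|\le1$ and $\|\Delta_b^Tv_b\|\le\theta\sqrt d+\|\Delta_b\|\,\|Pv_b\|$. As $\theta$ is arbitrary, $\|\Delta_b^Tv_b\|_{L^4}=o(\sqrt d)$.

*Step 3: a bilinear estimate.* Suppose in addition that $k(a)\ne k(b)$. We claim that, for every $k$,
$$\big\|E[N_aN_b^Tv_b\mid\mathcal W,N_{(k)}]\big\|_{L^2}=o(d). \tag{10}$$
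By Step 2 and Hölder's inequality, we may replace $N_b$ by $N_b'$.

If $k(b)\ne k$, the conditional expectation then vanishes by independence. If $k(b)=k$, it equals $E[\Delta_a\mid\mathcal W]\,(N_b')^Tv_b$. Given $\mathcal W$, the vector $(N_b')^Tv_b$ is standard Gaussian. The second moment is therefore at most $E\|\Delta_a\|_F^2\le2B=o(d^2)$. This proves (10).

*Step 4: the posterior score.* Let $\ell(a)\le m-t$. Put $\tilde F=F-\sqrt\delta\sum_{s>t}N^s$. Its columns have conditional covariance $\tilde{\mathcal K}=\mathcal K-(m-t)\delta I$. The view $\mathcal V=\mathcal V_{t,k}$ is a function of $\tilde F$, $(N^s)_{s>t}$ and $v_{\rm far}$.

Replace $O_a$ by $e^{\theta A}O_a$, with $A$ antisymmetric. Of these three quantities, only the law of $\tilde F$ changes. The derivative $\dot{\mathcal K}$ at $\theta=0$ has blocks $C_{ab}AO_aO_b^T$ in positions $(a,b)$, $b\ne a$. It has their transposes in positions $(b,a)$, and zeros elsewhere. The score is
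$$S_A=\tfrac12\operatorname{Tr}(\tilde F^T\tilde{\mathcal K}^{-1}\dot{\mathcal K}\tilde{\mathcal K}^{-1}\tilde F)-\tfrac{p'}2\operatorname{Tr}(\tilde{\mathcal K}^{-1}\dot{\mathcal K}).$$

Given $(O,\tilde F)$, the array $N$ has mean $\sqrt\delta\,\tilde{\mathcal K}^{-1}\tilde F$ and column covariance $I-\delta\tilde{\mathcal K}^{-1}$. Since $\operatorname{Tr}\dot{\mathcal K}=0$, the conditional mean of $\operatorname{Tr}(N^T\dot{\mathcal K}N)$ is $2\delta S_A$. Hence
$$S_A=\delta^{-1}E[\operatorname{Tr}(A^TM)\mid O,\tilde F,(N^s)_{s>t}],\qquad M=\sum_{b\ne a}C_{ab}N_aN_b^TO_bO_a^T .$$

For smooth $\varphi$ and bounded $h$, invariance of Haar measure gives
$$E[h(\mathcal V)\langle\nabla\varphi(v_a),Av_a\rangle]=-E[h(\mathcal V)\varphi(v_a)S_A].$$
Thus the density $f$ of $v_a$ given $\mathcal V$ is weakly differentiable, with
$$\langle\nabla\log f(v_a),Av_a\rangle=E[S_A\mid\mathcal V,v_a].$$
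Both sides are linear in $A$, so we may take $A=zv_a^T-v_az^T$ with $z\perp v_a$. This gives
$$\nabla\log f(v_a)=\delta^{-1}\sum_{b\ne a}C_{ab}\,E\big[N_aN_b^Tv_b-O_aO_b^TN_bN_a^Tv_a\mid\mathcal V,v_a\big].$$

Each nonzero term has $k(b)\ne k(a)$ and $\ell(b)\le m-t+1$. Also, $(\mathcal V,v_a)$ is a function of $(\mathcal W,N_{(k)})$, and $O$ is part of $\mathcal W$. Applying (10) to both $(a,b)$ and $(b,a)$ gives $E\|\nabla\log f(v_a)\|^2=o(d^2)$. Now (F3) proves (9) for $t$.

Finally, a uniform unit vector satisfies $Ee^{\langle z,v\rangle}\le e^{\|z\|^2/(2d)}$. By (F1),
$$E\|E[v_0\mid\mathcal V_{m,k(0)}]\|^2\le2\,\mathrm{MI}(v_0;\mathcal V_{m,k(0)})/d\to0.$$
All bounds depend on the exchange only through $B$. ∎

### S4 Proof of Proposition S1

Here we rescale $\beta_k$ by $1/s_k$ only, so that $\operatorname{Cov}(\beta_k,\beta_l)=\rho_{kl}I/p$. Let $L$ be a large constant and $d=\lfloor p/L\rfloor$. Constants in $O(\cdot)$ below do not depend on $L$.

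Take $G_a,O_a,F_a$ as in S3, with $p$ columns. Let $F_{[k]}$ stack the blocks $a\ne0$ of study $k$, and let $d_k$ be its number of rows. Set
$$\Sigma_k=F_{[k]}^TF_{[k]}/d_k,\qquad \Sigma_0=F_0^TF_0/d .$$
Generate $X_k=Z_kF_{[k]}/\sqrt{d_k}$ and $x_0=F_0^Tz/\sqrt d$, with $Z_k$ and $z$ standard Gaussian. Put $y_a=F_a\beta_{k(a)}$ for $a\ne0$, and $y_0=F_0\beta_K$. Then $x_0^T\beta_K=z^Ty_0/\sqrt d$.

Call the $Z_k$, the errors and the shared randomness the *seeds*. Given the seeds, each study's data are functions of its own pairs $(F_a,y_a)$, $a\ne0$.

By (F4), there is an event $\mathcal G$, determined by $G$ and of probability tending to one, on which
$$\max_{a,b}\|G_aG_b^T/p-C_{ab}I_d\|=O(L^{-1/2}). \tag{11}$$
On $\mathcal G$, the LD matrices have norm $O(L)$ and $R(0)=1+O(L^{-1/2})$. If $k(0)=K$, then (11) also shows that the target's $y_a$ explain only a fraction $O(1/L)$ of the variance of $y_0$. Hence $R(\hat\beta_K)=1+O(L^{-1/2})$.

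For $\psi=\sum h_{aj}g_{aj}$, write $G[\psi]=\sum h_{aj}G_a\beta_j$. Then
$$E\langle G[\psi],G[\psi']\rangle=d\,E\psi\psi'. \tag{12}$$
On $\mathcal G$, the cross-covariance of these vectors given $G$ is $(E\psi\psi')I_d+O(L^{-1/2})$ in operator norm.

*The joint risk.* Let $\sum_{a\ne0}\theta_ag_{a,k(a)}$ be the best predictor of $g_{0K}$. Regressing $Y_k$ on $Z_k$ gives linear estimates $\hat y_a$ with
$$E\|\hat y_a-y_a\|^2\le \frac{d_k^2}{\alpha_k^2(n_k-d_k-1)}=O(d/L).$$
On $\mathcal G$, the predictor $z^TO_0\sum_a\theta_aO_a^T\hat y_a/\sqrt d$ therefore has risk $\mathsf e_\infty+O(L^{-1/2})$. It is linear in the $Y_k$, with coefficients independent of the $\beta_k$ and $\epsilon_k$. So the BLUP does at least as well.

*The risk of a procedure.* Let $\mathcal F$ be generated by the transcript, the seeds, $F_{(k(0))}$, and those $y_a$, $a\ne0$, owned by $k(0)$. The prediction is a function of $\mathcal F$ and $z$, and $z$ is independent of $(\mathcal F,y_0)$.

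In the linear span of the $g_{aj}$, consider the subspaces
$$\mathcal D=\operatorname{span}\{g_{a,k(a)}:a\ne0\},\qquad \mathcal N=\operatorname{span}\{g_{aj}:\ell(a)\le m,\ 1\le j\le K\}.$$
The $g_{aj}$ are linearly independent. Hence $\mathcal D\cap\mathcal N$ is spanned by the $g_{a,k(a)}$ with $1\le\ell(a)\le m$.

Let $\psi$ be the residual of $g_{0K}$ after projection on $\mathcal D\cap\mathcal N$. Then $E\psi^2=E\psi g_{0K}=\mathsf e_m$. Since $(\mathcal D\cap\mathcal N)^\perp=\mathcal D^\perp+\mathcal N^\perp$, we can write $\psi=\psi_1+\psi_2$ with $\psi_1\perp\mathcal D$ and $\psi_2\perp\mathcal N$. We show that neither part can be predicted from $\mathcal F$.

*The part $\psi_1$.* Condition on $(G,O)$, with $G$ in $\mathcal G$. The vector $O_0G[\psi_1]$ is jointly Gaussian with $(y_a)_{a\ne0}$. Their cross-covariance has norm $O(L^{-1/2})$, and the covariance of $(y_a)_{a\neq0}$ is bounded below. The complement of $\mathcal G$ is negligible by a fourth moment bound. Therefore
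$$E\|E[O_0G[\psi_1]\mid\mathcal F]\|^2\le d\{O(1/L)+o(1)\}. \tag{13}$$

*The part $\psi_2$.* Write $\psi_2=\sum h_{aj}g_{aj}$. Since $\rho$ is invertible, $\psi_2\perp\mathcal N$ means that $\sum_bC_{ab}h_{bj}=0$ for all $j$ and all $a$ with $\ell(a)\le m$. Fix $j$ with $h_{\cdot j}\ne0$, and put $w=\sum_bh_{bj}G_b\beta_j$.

Condition on the seeds and on $\beta_1,\dots,\beta_K$. Choose coordinates in $\mathbb R^p$ so that these vectors lie in the first $K$ coordinates. The remaining columns $G'_a$ of the $G_a$ are independent of the first $K$ columns.

Regress each of the first $K$ columns of each $G_a$ on $w$. Each regression coefficient is a scalar, and it is zero when $\ell(a)\le m$. The residual vectors are independent of $w$ and span a space $U\subset\mathbb R^d$ of dimension at most $K|\mathcal I|$. Write $w=w_U+w_\perp$, with $w_U\in U$ and $w_\perp\perp U$. By independence, $E\|w_U\|^2=O(1)$.

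Now condition further on the residual vectors, on $w$, on the restrictions of all $O_a$ to $U$, and on the components in $U$ of all $G_a'$. The restrictions $O_a:U^\perp\to(O_aU)^\perp$ remain independent and Haar. The components of the $G'_a$ in $U^\perp$ keep their Gaussian law.

Choose an orthonormal basis of $U^\perp$ beginning with $w_\perp/\|w_\perp\|$, and any orthonormal bases of the $(O_aU)^\perp$. Each player's input is then a function of its input in Lemma S1, in dimension $d-\dim U$. Indeed, the first $K$ columns of $F_a$ are now fixed when $\ell(a)\le m$, and are functions of $v_{\rm far}$ otherwise.

Moreover, $O_0w=O_0w_U+\|w_\perp\|v_0$ and $E\|w\|^2=O(d)$. The uniform bound in Lemma S1 gives $E\|E[O_0w\mid\mathcal F]\|^2=o(d)$. Summing over $j$,
$$E\|E[O_0G[\psi_2]\mid\mathcal F]\|^2=o(d). \tag{14}$$

*Conclusion.* Put $\Psi=O_0G[\psi]$ and $\hat y=E[y_0\mid\mathcal F]$, so that $E\|\hat y\|^2\le d$. By (12)–(14),
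$$E\|y_0-\hat y\|^2\ge2E\langle y_0-\hat y,\Psi\rangle-E\|\Psi\|^2\ge d\{\mathsf e_m-O(L^{-1/2})-o(1)\}.$$
So every function of $(\mathcal F,z)$ predicts $g=x_0^T\beta_K$ with mean squared error at least $\mathsf e_m-O(L^{-1/2})-o(1)$.

It remains to restrict to $\mathcal G$. Let a superscript $A$ denote clipping to $[-A,A]$. Then
$$\|(g-\hat g)1_{\mathcal G}\|_{L^2}\ge\|g-\hat g^A\|_{L^2}-\|g-g^A\|_{L^2}-2A\,P(\mathcal G^c)^{1/2}.$$
Since $Eg^4=O(1)$, we may take $L$ and $A$ large and then let $p\to\infty$. Some realization of $(G,O)$ with $G$ in $\mathcal G$ then has $R(\hat g)\ge\mathsf e_m-\varepsilon$. The other conclusions hold throughout $\mathcal G$. ∎

### S5 Proofs of Theorem 2 and Corollary 1

*Theorem 2.* Use the notation of S1. Let $x$ be $x_0/\|x_0\|$ padded with zeros, and let $\mathsf P_k=J_kJ_k^T$. Let $\mathcal S_k^t$ be the span of the vectors $\mathsf P_k\mathsf P_{k_{s-1}}\cdots\mathsf P_{k_1}x$ with $1\le s\le t$.

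Choose an orthonormal basis of the range of $J_k$ adapted to $\mathcal S_k^1\subset\dots\subset\mathcal S_k^m$. Give each basis vector $f_a$ the owner $k$. Its level is the first $t$ with $f_a\in\mathcal S_k^t$, or $m+1$ if there is none. Put $f_0=x$, $k(0)=0$ and $C_{ab}=\langle f_a,f_b\rangle$.

The $A_k$ are invertible, so the $f_a$ are linearly independent. If $\ell(b)\ge\ell(a)+2$, then $\mathsf P_{k(b)}f_a\in\mathcal S_{k(b)}^{\ell(a)+1}$, so $C_{ab}=0$. Thus we have a pattern.

The variables $x_0^T\beta_K/\|x_0\|$ and $f_a^TJ_{k(a)}u_{k(a)}$ have the same covariances as $g_{0K}$ and $g_{a,k(a)}$. Those of levels $1$ to $m$ span the same space as the variables
$$x^T\mathsf P_{k_1}\cdots\mathsf P_{k_t}J_{k_t}u_{k_t}=x_0^T\hat\beta_{(k_1,\dots,k_t)},\qquad t\le m,$$
where neighbouring letters differ. Hence $\mathsf e_m=\min_Wr(\hat\beta_W)/r(0)$ and $\mathsf e_\infty=r(\hat\beta^J)/r(0)$. Proposition S1 completes the proof. ∎

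*Corollary 1.* Each configuration gives a convex quadratic
$$f(W)=\{r(\hat\beta_W)-\mu r(\hat\beta^J)\}/r(0)\ge-\mu,$$
with uniformly bounded coefficients. The set $\mathcal Q$ of these quadratics is convex. To see this, take direct sums of normalized configurations and rescale the two parts of $x_0$.

The minimax theorem gives $v_m(\mu)=\max_{f\in\overline{\mathcal Q}}\inf_Wf(W)$. The infimum is a finite concave function of $f$. Its maximum is therefore approached in the relative interior of $\overline{\mathcal Q}$, which lies in $\mathcal Q$. Apply Theorem 2 to a nearly maximizing configuration. ∎

### S6 Proof of Theorem 3

**Lemma S2.** Let $C^1$ be a positive semidefinite correlation matrix on $\mathcal I\setminus\{0\}$, with the zeros required of a pattern. Put $V_{ab}=\rho_{k(a)k(b)}C^1_{ab}$. Let $c\ne0$ be supported on level-one indices not owned by $k(0)$. If all $\rho_{kK}\ne0$, there are patterns along which
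$$\frac{1-\mathsf e_m}{1-\mathsf e_\infty}\longrightarrow\frac{\max\{2c^T\theta-\theta^TV\theta:\ \theta_a=0\text{ for }\ell(a)>m\}}{c^TV^{-1}c}.$$

*Proof.* By the Schur product theorem, $V\succeq\lambda_{\min}(\rho)I$. Take $C=(1-t)C^1+tI$ away from index $0$, and $C_{0a}=tc_a/\rho_{k(a)K}$. This matrix is positive definite for small $t>0$. Both $1-\mathsf e_m$ and $1-\mathsf e_\infty$ carry the factor $t^2$. Cancel it and let $t\to0$. ∎

*The dual solution.* The subgradient condition for (2) gives matrices $Y^\pm\succeq0$, not both zero, supported on the $(1\pm\kappa)$-eigenspaces of $\rho^{1/2}D\rho^{1/2}$. They satisfy $\operatorname{diag}\{\rho^{1/2}(Y^+-Y^-)\rho^{1/2}\}=0$. Put
$$M=D^{1/2}\rho D^{1/2},\qquad Z^\pm=D^{1/2}\rho^{1/2}Y^\pm\rho^{1/2}D^{1/2}.$$
Then $MZ^\pm=(1\pm\kappa)Z^\pm$, and $Z^+$ and $Z^-$ have the same nonzero diagonal $(\nu_k^2)$. Scale them so that $\|\nu\|=1$.

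For $x\in[-1,1]$ define
$$\Gamma_{kl}(x)=\frac{(1+x)Z^+_{kl}+(1-x)Z^-_{kl}}{2\nu_k\nu_l}$$
when $\nu_k\nu_l>0$, and $\Gamma_{kl}(x)=\delta_{kl}$ otherwise. This is a correlation matrix that is affine in $x$. The diagonal entries of $MZ^\pm=(1\pm\kappa)Z^\pm$ give $\{M\circ\Gamma(x)\}\nu=(1+\kappa x)\nu$, where $\circ$ is the entrywise product. Equivalently,
$$\{\rho\circ\Gamma(x)\}D^{1/2}\nu=(1+\kappa x)D^{-1/2}\nu. \tag{15}$$

*The extremal pattern.* Let $\varpi$ put mass $1/m$ on each point $\cos(i\pi/m)$, $0<i<m$, and mass $1/(2m)$ on each of $\pm1$. On its support $T_m^2=1$. Also, $T_m$ is orthogonal in $L^2(\varpi)$ to all polynomials of degree below $m$.

Let $\phi_0=1,\dots,\phi_m$ be the orthonormal polynomials of $\varpi$. Use indices $(k,i)$, $0\le i\le m$, with owner $k$ and level $i+1$. Put $k(0)=0$ and
$$C^1_{(k,i),(l,j)}=\int\phi_i\phi_j\Gamma_{kl}\,d\varpi .$$
This matrix is positive semidefinite. It is the identity within each owner. It vanishes for $|i-j|\ge2$ because $\Gamma$ is affine.

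The matrix $V$ of Lemma S2 acts on $L^2(\varpi;\mathbb R^K)$ as multiplication by $\rho\circ\Gamma(x)$. Vectors supported on levels at most $m$ are the polynomials of degree below $m$.

Let $c$ be the constant function $D^{-1/2}\nu$. By (15), $V^{-1}c=D^{1/2}\nu/(1+\kappa x)$, so
$$c^TV^{-1}c=\int(1+\kappa x)^{-1}d\varpi.$$
For $\theta=q_m(1+\kappa x)D^{1/2}\nu$, the residual is $c-V\theta=c\,T_m(-x)/T_m(1/\kappa)$. It is orthogonal to all vector polynomials of degree below $m$. Hence $\theta$ attains the constrained maximum in Lemma S2. That maximum falls short of $c^TV^{-1}c$ by
$$(c-V\theta)^TV^{-1}(c-V\theta)=\int\frac{T_m(x)^2}{T_m(1/\kappa)^2}\,\frac{d\varpi}{1+\kappa x}=\frac{c^TV^{-1}c}{T_m(1/\kappa)^2}.$$

Thus for each $\eta>\eta_m$, some pattern has $1-\mathsf e_m<\eta(1-\mathsf e_\infty)$. By Proposition S1, inequality (4) then fails by a fixed positive amount. Attainment of $\eta_m$ was shown in Section 2.2. ∎

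### S7 Proofs of Theorem 4 and Corollary 2

*Part 1.* Use the notation of S1, and write $r_K=r(\hat\beta_K)$ and $r_J=r(\hat\beta^J)$. The residual $\zeta=x_0^T(\beta_K-\hat\beta_K)$ has variance $r_K$ and is uncorrelated with $u_K$. For $k<K$,
$$c_k:=\operatorname{Cov}(u_k,\zeta)=\rho_{kK}Q_k^T(I-H_K)x_0.$$
Hence $x_0^T(\hat\beta^R-\hat\beta_K)=\sum_{k<K}\tau_k^Rc_k^Tu_k$.

Let $Z_{kl}=\langle J_kc_k,J_lc_l\rangle$ for $k,l<K$, and let $D$ attain (5). Since $Z\succeq0$, equation (8) gives
$$r_K-r(\hat\beta^R)=\operatorname{Tr}\{Z(2D-D\rho_SD)\}\ge\eta^R\operatorname{Tr}(Z\rho_{S|K}^{-1}). \tag{16}$$

Let $V_1$ be the residual covariance of $(u_k)_{k<K}$ after linear regression on $u_K$. Then $c^TV_1^{-1}c=r_K-r_J$. Regressing on $\zeta$ as well leaves $V_2=V_1-cc^T/r_K$.

Regressing on all of $(\beta_K,\epsilon_K)$ leaves a covariance no larger than $V_2$. Its blocks are $\rho_{kl}J_k^TJ_l-\rho_{kK}\rho_{lK}Q_k^TQ_l$. Since $Q_k^TQ_k\preceq I$, it follows that
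$$V_2\succeq J_S^T(\rho_{S|K}\otimes I)J_S,\qquad J_S=\operatorname{diag}(J_k)_{k<K}.$$
Apply the Sherman–Morrison formula, and then enlarge the maximization from the range of $J_S$ to all vectors:
$$\frac{r_K(r_K-r_J)}{r_J}=c^TV_2^{-1}c\le\max_h\{2\langle J_Sc,h\rangle-h^T(\rho_{S|K}\otimes I)h\}=\operatorname{Tr}(Z\rho_{S|K}^{-1}).$$
With (16), this proves (6). Setting $t=r_K/r_J$ in (6) gives $r(\hat\beta^R)/r_J\le(1+\eta^R)t-\eta^Rt^2$. Maximizing over $t$ proves (7).

*Part 2.* On the compact convex set $\{Z\succeq0:\operatorname{Tr}(Z\rho_{S|K}^{-1})=1\}$, define
$$h(Z)=\sup_{D\text{ diagonal}}\operatorname{Tr}\{Z(2D-D\rho_SD)\}.$$
By the minimax theorem, $\min h=\eta^R$. The function $h$ is convex. It is at most one, because $2D-D\rho_SD\preceq\rho_S^{-1}\preceq\rho_{S|K}^{-1}$. So its minimum is approached by positive definite $Z$.

Write such a $Z$ as the Gram matrix of $z_1,\dots,z_{K-1}\in\mathbb R^{K-1}$. Give every study, including the target, an orthonormal basis $\{f_a\}$ of $\mathbb R^{K-1}$. The basis of source $k$ begins with $z_k/\|z_k\|$, which has level one. All other vectors have level two.

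Let $C^1$ be their Gram matrix and let $k(0)=K$. Put $c_a=\langle f_a,z_{k(a)}\rangle$ for sources and $c_a=0$ for the target.

In Lemma S2, $V$ is $\rho\otimes I$ written in these bases. So $c^TV^{-1}c=\operatorname{Tr}(Z\rho_{S|K}^{-1})=1$, and the maximum over level one is $h(Z)$. Proposition S1 now excludes every transfer efficiency above $\eta^R$.

*Part 3.* For $K=2$, (5) gives $\tau_1^R=1$ and $\eta^R=1-\rho_{12}^2$. Take indices $0,1,2$, with owners $2,1,2$ and levels $0,1,2$. Let $C_{02}=0$ and $C_{01}^2=1/2$, and let $C_{12}^2$ increase to $1/2$. Then
$$\mathsf e_1=1-\rho_{12}^2/2,\qquad \mathsf e_\infty\to\frac{1-\rho_{12}^2}{1-\rho_{12}^2/2},\qquad \frac{\mathsf e_1}{\mathsf e_\infty}\to\frac{(1+\eta^R)^2}{4\eta^R}.$$
Apply Proposition S1. ∎

*Corollary 2.* By convexity and permutation symmetry, we may take $D=\tau I$ in (2). For $K=2$ the eigenvalues of $\rho$ are $1\pm\rho_{12}$. Under equal correlations they are $1-\rho_0$ and $1+(K-1)\rho_0$. The formulas follow from $T_m(\cosh t)=\cosh(mt)$.

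For the assertion $\eta^R=\eta_1$ with $K\ge3$, the same symmetry reduces (5) to
$$\eta\le(1-\rho_0)\{2\tau-(1-\rho_0)\tau^2\},$$
$$\eta\le(1-\rho_0)\{1+(K-1)\rho_0\}\big[2\tau-\{1+(K-2)\rho_0\}\tau^2\big].$$
At $\tau=2/\{2+(K-2)\rho_0\}$ both bounds equal $\eta_1$. There the first is increasing and the second is decreasing, so this value is optimal. ∎

### S8 Proof of Theorem 5

Use the normalization of S1 and the inner product $E\langle\cdot,\cdot\rangle/p$. For any positive penalty, rotation invariance gives $EH_k=a_kI$ with $a_k>0$.

Because the designs are independent, the errors $\hat\beta_k/a_k-\beta_k$ are orthogonal to each other and to all $\beta_l$. Denote their squared norms by $1/\xi_k$. The best weights give risk $[\{\rho^{-1}+\operatorname{diag}(\xi_k)\}^{-1}]_{KK}$, which is nonincreasing in each $\xi_k$.

The best multiple of $\hat\beta_k$ estimates $\beta_k$ with error $1/(1+\xi_k)$. This is at least the error $\omega_k$ of the single-study BLUP, with equality at the penalty (1). This proves the first assertion.

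For $K=2$, let $e$ be the minimal risk and put $b=\rho_{12}^2(1-\omega_1)$. The formula gives $1/e-1/\omega_2=b/(1-b)$. Hence $\omega_2-e\le\omega_2^2b/(1-\rho_{12}^2)$.

By the equality in (16), the average gain of $\hat\beta^R$ is $b\,E\operatorname{Tr}\{(I-H_2)^2\}/p\ge b(1-n_2/p)$. The joint BLUP gains at least as much. Dividing the two bounds proves the second assertion. ∎
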